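# Trading Parameters for Measurement Scale in Quantum Neural Networks: A Tight Threshold for Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the output of a quantum neural network (QNN) by a factor $\gamma$ is known to speed up training in the limit of infinitely many parameters. We ask whether it can also replace parameters. For the Haar-random periodic ansatz with $p$ parameters and $m$ orthogonal training states in dimension $d$, we show that training is governed by $\alpha=p\gamma^2/(md)$ whenever $m,\gamma^2\ll d$. If $\alpha$ is large, gradient flow follows the training curve of the infinitely deep network, even when $p\ll d$. If $\alpha$ is small, every good fit lies at distance $e^{\Omega(1/\alpha)}$ from the initialization. The two bounds match up to constant factors. For large $\gamma$ we also compute the optimal loss over all parameters, and find that good fits begin to exist at $\alpha\log p=1$. The proofs rest on a dimension-free concentration theorem for the tangent kernel that holds uniformly over a ball of parameters.

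## 1 Introduction

A QNN passes a $d$-dimensional quantum state through a circuit with $p$ adjustable rotations and reports the expectation of a measurement. The rotations are fitted to $m$ labeled examples by gradient methods. Each parameter costs a gate, so the number of parameters needed for training determines how deep the circuit must be.

**Over-parameterization.** For generic circuits, the usual notions of over-parameterization require at least order $d$ parameters. The Fisher information must reach its maximal rank (Larocca et al., 2021), which is of order $md$ for $m$ independent states (Haug and Kim, 2024). Below order $d$, energy landscapes are dominated by poor local minima (Anschuetz and Kiani, 2022).

**Scaling the measurement.** You, Chakrabarti, Chen and Wu (2023) identified the training dynamics of QNNs as $p\to\infty$. They showed that convergence with a Pauli measurement is sublinear, and proposed multiplying the output by a factor $\gamma>1$. They proved that this restores linear convergence for one sample, and gave evidence for several samples. In their analysis $p$ is first made large, and $\gamma$ then sets the rate. We ask how the two interact: *how many parameters is a given scaling factor worth?*

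**Contributions.** Scaling by $\gamma$ is worth a factor of order $\gamma^2$ in parameters. Let

$$\alpha=\frac{p\gamma^2}{md}.$$

For $m\ll d$ and $1\ll\gamma^2\ll d$, the loss starts near $1/2$, and we establish three regimes.

| Regime | Optimal loss | Gradient flow |
|---|---|---|
| $\alpha\gg1$ | tends to $0$ | follows the $p=\infty$ curve |
| $1/\log p\le\alpha\ll1$ | tends to $0$ | loss $\ge1/4$ until $\gamma^2t=e^{c/\alpha}$ |
| $\alpha=\beta/\log p$, $\ 0<\beta<1$ | tends to $\frac12(1-\sqrt\beta)^2$ | loss $\ge1/4$ until $\gamma^2t=e^{c/\alpha}$ |

Section 3 gives the lower bound (Theorem 3.1) and the optimal loss (Theorem 3.2). Section 4 gives uniform concentration of the kernel (Theorem 4.1) and the training curve (Theorem 4.2). The statements about gradient flow hold for all $\gamma\ge1$, including bounded $\gamma$, where the kernel is not frozen. For $\gamma\gtrsim\log^{3/2}(2m)$, a large constant $\alpha$ already gives linear convergence to zero loss, with no assumption on the kernel along the trajectory (Theorem 4.3).

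**Connections to previous works.** You et al. (2023) control a $d^2\times d^2$ matrix, and their bound on it is small only for $p\gg d^2$. For eigensolvers, You et al. (2022) give a threshold polynomial in $d$. Senge (2026) reports a claimed improvement and notes that $2d-2$ parameters are necessary for that problem. Other analyses use circuits with small light cones (Girardi and De Palma, 2024), assume a late-time closure (Zhang et al., 2024), or optimize over the whole unitary group (Srimahajariyapong et al., 2026).

The combination $p\gamma^2/d$ appears in the mean kernel computed by Liu et al. (2022). There it is a rate, which a larger learning rate can compensate for. Our lower bound is independent of the optimizer. Chizat et al. (2019) showed that a sufficiently large output scale linearizes a fixed, centered model. We determine the scale that training needs as the model grows.

The closest lower bound is the law of robustness of Bubeck and Sellke (2021). Up to logarithms, it says that fitting $m$ noisy labels in dimension $d$ with $p$ parameters forces a Lipschitz constant of order $\sqrt{md/p}$. A scaled QNN is $2\gamma$-Lipschitz in the input vector, so their argument already gives the necessity of $\alpha\gtrsim1$ up to logarithms. Section 3 determines where the logarithm is present, and its constant. Section 4 shows that plain gradient flow attains the trade-off.

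Our main tool is the angle interpolation identity of Koczor et al. (2023), which Kiumi and Koczor (2024) used to sparsify simulation circuits. We use it to decouple a trained circuit from its own randomness, in the spirit of Maurey's empirical method. We also use leave-one-out trajectories as in Ma et al. (2020), and combine second moments with concentration as in Frieze (1990).

## 2 Preliminaries

**Quantum neural networks.** Let $d\ge4$ be even. Let $H$ and $M_0$ be traceless Hermitian matrices with $H^2=M_0^2=I$, such as Pauli strings. The periodic ansatz is

$$U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0,$$

with $U_0,\dots,U_p$ independent and Haar-random in $SU(d)$. Put $M(\theta)=U(\theta)^\dagger M_0U(\theta)$ and $f_A(\theta)=\operatorname{tr}(AM(\theta))$ for Hermitian $A$. For a fixed training set $\{(\rho_j,y_j)\}_{j=1}^m$ and $\gamma\ge1$, the predictions, residuals and loss are

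$$\hat y_j=\gamma f_{\rho_j}(\theta),\qquad r=y-\hat y,\qquad L=\frac{\|r\|^2}{2m}.$$

A training set is *orthogonal* if $\rho_j=v_jv_j^\dagger$ with orthonormal $v_j$, and $y_j\in\{\pm1\}$. Up to the normalization of $H$, this is the setting of the experiments of You et al. (2023). For such a set, $X(\theta)$ is the $m\times m$ matrix with entries $v_i^\dagger M(\theta)v_j$.

**Gradient flow.** We train by $\dot\theta=-\eta\nabla L$ from $\theta(0)=0$, with $\eta=m/(pZ)$ and $Z=d/(d^2-1)$. Any other fixed starting point can be absorbed into the $U_l$. Define

$$\kappa_\theta(A,A')=\frac{\langle\nabla f_A(\theta),\nabla f_{A'}(\theta)\rangle}{pZ},$$

$$\kappa^\infty_\theta(A,A')=\operatorname{tr}\big(i[M(\theta),A]\,i[M(\theta),A']\big)=2\operatorname{tr}(AA')-2\operatorname{tr}\big(M(\theta)AM(\theta)A'\big).$$

Then $\dot r=-Kr$ with $K_{ij}=\gamma^2\kappa_\theta(\rho_i,\rho_j)$. Replacing $\kappa$ by $\kappa^\infty$ gives the matrix $K_{\rm asym}$ of You et al. (2023). The natural unit of time is thus $\gamma^{-2}$. By Cauchy–Schwarz,

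$$\|\theta(t)\|^2\le t\int_0^t\|\dot\theta\|^2=\eta t\,(L(0)-L(t))\le\frac{\gamma^2t\,L(0)}{\alpha}.\tag{1}$$

**Other notations.** The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms.

## 3 Limits of Measurement Scaling

The predictions at a typical parameter have size $\gamma/\sqrt d$. The first theorem bounds how much a search over parameters can enlarge them.

**Theorem 3.1 (No nearby fit).** Suppose that the matrix $G_{ij}=\operatorname{tr}(\rho_i\rho_j)$ is invertible. For $R\ge1$ and $q\ge0$, with probability at least $1-e^{-q}$,

$$\sup_{\|\theta\|\le R}\hat y^TG^{-1}\hat y\le\frac{C\gamma^2}{d}\big(m+q+p\log(2R)\big).\tag{2}$$

In particular, suppose that the training set is orthogonal, $\gamma^2\le cd$ and $\alpha\le c$. Then with probability at least $0.99$, we have $L(\theta)\ge1/4$ for all $\|\theta\|\le e^{c/\alpha}$, and gradient flow has $L(t)\ge1/4$ whenever $\gamma^2t\le e^{c/\alpha}$.

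The loss has period $\pi$ in each parameter, so a ball of radius $\pi\sqrt p/2$ contains every model. At this radius the logarithm in (2) is really present.

**Theorem 3.2 (Optimal loss).** Consider a sequence of instances with orthogonal training sets such that $m/d\to0$, $\gamma\to\infty$, $\gamma^2/d\to0$ and $\alpha\log p\to\beta\in(0,\infty]$. Then, in probability,

$$\min_\theta L(\theta)\longrightarrow\tfrac12\max\{1-\sqrt\beta,\,0\}^2.$$

Thus for $1/\log p\le\alpha\ll1$ the network can fit the data to vanishing loss, but only far from its initialization. Both proofs are in Appendix B.

## 4 Asymptotic Dynamics with Few Parameters

The form $\kappa_\theta$ has rank at most $p$, so for small $p$ it cannot approximate $\kappa^\infty_\theta$ on all matrices. Training involves only a small subspace of matrices, and there the approximation holds with no dependence on $d$.

**Theorem 4.1 (Uniform concentration of the kernel).** Let $\mathcal A$ be a fixed $n$-dimensional real space of Hermitian matrices. Let $0<R\le1/8$ and $q\ge0$, and put

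$$\nu=R\log(1/R)+\frac{n+q}{p}.$$

With probability at least $1-2e^{-q}$, for all $\|\theta\|\le R$ and all $A,A'\in\mathcal A$,

$$|\kappa_\theta(A,A')-\kappa^\infty_\theta(A,A')|\le C(\sqrt\nu+\nu)\|A\|_F\|A'\|_F.$$

The theorem applies to arbitrary data, mixed or non-orthogonal. Uniformity is needed because the trained parameters depend on the random layers. In the proof, we write the circuit at $\theta$ exactly as a signed average of circuits in which most angles are zero. A generator whose angle is zero is independent of the rest of the circuit, so Bernstein's inequality applies.

**The training curve.** By (1), training over a bounded interval of $\gamma^2t$ stays in a ball of radius $O(\alpha^{-1/2})$. Theorem 4.1 therefore applies as soon as $\alpha$ is large.

**Theorem 4.2 (Training curve).** Consider a sequence of instances with orthogonal training sets such that $m/d\to0$, $\gamma^2/d\to0$ and $\alpha\to\infty$. Let $u$ solve

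$$\dot u=2(\gamma^2-u^2)(1-u),\qquad u(0)=0.$$

Then $\sup_{t\ge0}\big|L(t)-\frac12(1-u(t))^2\big|\to0$ in probability.

Here $\alpha$ may diverge arbitrarily slowly. The effective kernel $2(\gamma^2-u^2)$ falls from $2\gamma^2$ to $2(\gamma^2-1)$, so the theorem covers the deviation from kernel regression found by You et al. (2023).

**Linear convergence.** A small average loss leaves open that a few samples get stuck. The next theorem excludes this.

**Theorem 4.3 (Linear convergence).** Suppose that the training set is orthogonal and

$$d\ge Cm,\qquad C\log^{3/2}(2m)\le\gamma\le\sqrt d,\qquad p\ge\frac{Cmd}{\gamma^2}.$$

Then with probability at least $0.99$, $L(t)\le L(0)e^{-2\gamma^2t}$ for all $t\ge0$.

At $\gamma=\sqrt d$, a constant number of parameters per sample suffices. The three proofs are in Appendix C.

**Application: depth versus shots.** Estimating each prediction from $N$ measurement shots gives the expected loss

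$$L_N=L+\frac{\gamma^2-\|\hat y\|^2/m}{2N}.$$

If $L_N<1/4$, then $m/16\le\|\hat y\|^2\le3m$, and hence $\gamma^2\le4N$. For orthogonal data and $\gamma^2\le cd$, (2) shows that with probability $0.99$ any such fit within distance $R\ge1$ requires

$$pN\ge\frac{c\,md}{\log(2R)}.$$

Conversely, for $m,\gamma^2\ll d$, Theorem 4.2 reaches any fixed accuracy with $p=O(md/\gamma^2)$ and $N=O(\gamma^2)$. So depth and repetitions can be exchanged at a constant product. Scaling makes the circuit shallower, while the number of rotations executed per prediction stays of order $md$.

## 5 Limitations and Outlook

For $\gamma<C\log^{3/2}(2m)$, we prove training to any fixed accuracy at the optimal order of $p$, but not convergence to exactly zero. We also do not show that gradient flow fails forever in the intermediate regime. The constant $\alpha$ at which it starts to succeed remains open.

The training theorems assume orthogonal data, Haar-random layers and exact gradients. The shot count above concerns prediction only, and scaling does not remove the cost of estimating gradients on a barren plateau. Since (2) and Theorem 4.1 hold for general data, it is natural to ask when $y^TG^{-1}y$ replaces $m$ in the threshold.

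## A Helper Lemmas

### A.1 Standard facts

The products $Q_l=U_l\cdots U_0$ are independent and Haar-random. Hence $H_l=Q_{l-1}^\dagger HQ_{l-1}$, for $1\le l\le p$, and $M=M(0)=Q_p^\dagger M_0Q_p$ are independent and identically distributed. With $T_lA=e^{-i\theta_lH_l}Ae^{i\theta_lH_l}$,

$$f_A(\theta)=\operatorname{tr}(M\,T_p\cdots T_1A).$$

The model is *stationary*: for fixed $\vartheta$, the random functions $U(\vartheta+\cdot)$ and $U(\cdot)$ have the same law. We use the following facts.

**(F1)** A $b$-Lipschitz function of independent Haar elements of $SU(d)$, in the $\ell_2$-sum of Frobenius metrics, deviates from its mean by more than $Cb\sqrt{q/d}$ with probability at most $2e^{-q}$ (Meckes, 2019, Theorem 5.17). The same follows for a uniform unit vector. In particular, $\operatorname{tr}(BH_l)$ has sub-Gaussian norm at most $C\|B\|_F/\sqrt d$.

**(F2)** We have $\mathbb EH_l=0$ and $\mathbb E[H_l\otimes H_l]=Z(\mathrm{SWAP}-I/d)$. For traceless $B,B'$, this gives $\mathbb E[\operatorname{tr}(BH_l)\operatorname{tr}(B'H_l)]=Z\operatorname{tr}(BB')$ and $\mathbb E[H_lBH_l]=-B/(d^2-1)$. It also gives $\mathbb Ef_A(0)^2\le Z\|A\|_F^2$.

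**(F3)** A sum of at most $p$ independent centered variables of bounded sub-exponential norm exceeds $C(\sqrt{pq}+q)$ in absolute value with probability at most $2e^{-q}$. The unit ball of an $n$-dimensional normed space has a $1/4$-net of size at most $9^n$. Such nets determine the norm of a linear, bilinear or quadratic form within a factor $2$ (Vershynin, 2018).

**(F4)** The vector $(H_1,\dots,H_p)$ is centered and inherits the Lipschitz concentration of (F1). By Adamczak (2015), a quadratic form in it with matrix $\Phi$ deviates from its mean by more than $\frac Cd(\sqrt q\,\|\Phi\|_F+q\|\Phi\|_{\rm op})$ with probability at most $2e^{-q}$.

**(F5)** For $k<d/2$, the compression $X$ of $M$ to a fixed $k$-dimensional subspace has density proportional to $e^{-\Psi(X)}$ on $\|X\|_{\rm op}<1$, where

$$\Psi(X)=-(d/2-k)\operatorname{tr}\log(I-X^2)$$

(Collins, 2005). Since $-\log(1-x^2)-x^2$ is convex, $\Psi$ is $(d-2k)$-strongly convex. Hence a $1$-Lipschitz function of $X$ exceeds its mean by $x$ with probability at most $e^{-(d-2k)x^2/2}$ (Ledoux, 2001).

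### A.2 Exact rounding of the parameters

Call a vector-valued function *trigonometric* if, in each variable separately, it is a linear combination of $1$, $\cos2\theta_l$ and $\sin2\theta_l$. Since $H^2=I$, the function $M(\theta)$ and its derivatives are trigonometric.

For a trigonometric function of one variable and $0\le x\le\tau\le\pi/4$, the identity of Koczor et al. (2023) reads

$$\varphi(a\pm x)=w_0\varphi(a)+w_1\varphi(a\pm\tau)+w_2\varphi(a+\pi/2),\tag{3}$$

$$w_0=\frac{\cos x\sin(\tau-x)}{\sin\tau},\qquad w_1=\frac{\sin2x}{\sin2\tau},\qquad w_2=-\frac{\sin x\sin(\tau-x)}{\cos\tau}.$$

It can be checked at $a=0$ on $\cos^2x$, $\sin^2x$ and $\sin2x$. The weights sum to $1$, with $0\le w_0\le1$, $0\le w_1\le2x/\tau$ and $-2x\tau\le w_2\le0$. Their absolute values therefore sum to at most $1+4x\tau$.

Put $\omega(R)=R\log(1/R)$ for $R\le1/8$, and $\omega(R)=\log(2R)$ for $R\ge1$.

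**Lemma A.1.** Let $R\in(0,1/8]\cup[1,\infty)$. There is a countable set $\Gamma\subset\mathbb R^p$, and for each $\|\theta\|\le R$ a finitely supported signed product measure $\mu_\theta$ on $\Gamma$, with the following properties.

(a) The $l$-th factor integrates trigonometric functions to their value at $\theta_l$.

(b) If $R\le1/8$, each factor gives mass between $1-4R$ and $1$ to the point $0$.

(c) Let $k\in\{1,2\}$, and let $\chi\ge0$ be concave and increasing. Let $\Xi\ge0$ be a random function on $\Gamma^k$ such that $\Pr[\Xi>\chi(q)]\le e^{-q}$ at every point and for every $q\ge0$. Then with probability at least $1-e^{-q}$,

$$\sup_{\|\theta\|\le R}\int\Xi\,d|\mu_\theta|^{\otimes k}\le4\chi\big(q+Cp\,\omega(R)\big).$$

*Proof.* Let $h=1/(4\sqrt p)$. Let $\Gamma$ consist of the points $\vartheta=hz+\frac\pi2b$ with $z\in\mathbb Z^p$ and $b\in\{0,1\}^p$. This representation is unique. Call $|\vartheta|=\|z\|_1+\|b\|_1$ the size of $\vartheta$.

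If $R\ge1$, apply (3) in each coordinate with $a=h\lfloor\theta_l/h\rfloor$ and $\tau=h$. The total variation is at most $e^{4ph^2}\le2$. Every point in the support has size at most $\|\theta\|_1/h+2p\le6Rp$.

If $R\le1/8$, take $a=0$, and let $\tau_l$ be the least positive multiple of $h$ that is at least $|\theta_l|/(2R)$. Then

$$|\theta_l|\le\tau_l\le\frac{|\theta_l|}{2R}+h\le\frac34<\frac\pi4.$$

Also $w_0\ge1-w_1\ge1-4R$, which proves (b). The total variation is at most $\exp(4\sum_l|\theta_l|\tau_l)\le e^{3R}\le2$. Under $|\mu_\theta|$, normalized to a probability measure, the mean size is at most

$$\sum_l\Big(\frac{2|\theta_l|}{\tau_l}\cdot\frac{\tau_l}{h}+2|\theta_l|\tau_l\Big)\le10Rp.$$

For (c), take $\lambda=1/R$ in the first case and $\lambda=\log(1/R)$ in the second. Define

$$\ell(\vartheta)=\lambda|\vartheta|+p\log\frac{(1+e^{-\lambda})^2}{1-e^{-\lambda}}.$$

Then $\sum_\Gamma e^{-\ell}=1$, and the normalized mean of $\ell$ is at most $Cp\,\omega(R)$. Extend $\ell$ additively to $\Gamma^2$. By a union bound, with probability at least $1-e^{-q}$ we have $\Xi\le\chi(q+\ell)$ everywhere on $\Gamma^k$. Jensen's inequality finishes the proof. ∎

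### A.3 Values and second derivatives

**Lemma A.2.** Let $\mathcal A$ be a fixed $n$-dimensional space of Hermitian matrices, and let $R\ge1$. With probability at least $1-e^{-q}$, for all $\|\theta\|\le R$ and $A\in\mathcal A$,

$$|f_A(\theta)|\le C\|A\|_F\sqrt{\frac{n+q+p\log(2R)}{d}}.$$

*Proof.* Let $\Xi(\theta)$ be the supremum of $|f_A(\theta)|$ over unit $A\in\mathcal A$. By (F1) and a net, Lemma A.1(c) applies with $\chi(q)=C\sqrt{(n+q)/d}$. By Lemma A.1(a) and the triangle inequality, $\Xi(\theta)\le\int\Xi\,d|\mu_\theta|$. ∎

A scalar trigonometric function of one variable satisfies $|\varphi''|\le4\sup_{|x|\le\pi/2}|\varphi(x)|$. Since $1+\pi^2/4<4$,

$$\sup_{\|\theta\|\le1}|\partial_l^2f_A(\theta)|\le4\sup_{\|\theta\|\le2}|f_A(\theta)|.\tag{4}$$

**Lemma A.3.** Let the training set be orthogonal and $p\ge m$. With probability at least $1-2e^{-p}$, for all $\|\theta\|\le1$ and all $A=\sum_ja_j\rho_j$,

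$$\|\nabla^2f_A(\theta)\|_{\rm op}\le C\|a\|_*,\qquad\text{where }\ \|a\|_*=\sqrt{\frac pd}\,\|a\|+\frac pd\,\|a\|_\infty.$$

*Proof.* The diagonal of the Hessian is bounded by (4) and Lemma A.2 with $q=p$. Let $\Xi(\theta)$ be the supremum, over $\|a\|_*\le1$, of the operator norm of the off-diagonal part. For $k<l$,

$$\partial_k\partial_lf_A(0)=-\operatorname{tr}\big(H_l\,\Phi(H_k)\big),\qquad\Phi=[M,[A,\cdot\,]].$$

As a linear map, $\Phi$ has operator norm at most $4\|a\|_\infty$ and Frobenius norm at most $4\sqrt d\,\|a\|$. For a unit vector $x\in\mathbb R^p$, the matrix $(x_kx_l1_{k<l})$ has Frobenius norm at most $1$.

Conditionally on $M$, the sum $\sum_{k<l}x_kx_l\,\partial_k\partial_lf_A(0)$ is a centered quadratic form in $(H_l)$. Up to sign, its matrix is the tensor product of these two. By (F4), it is at most $C(1+q/p)\|a\|_*$ in absolute value, except with probability $2e^{-q}$.

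Nets in $x$ and $a$ give $\Pr[\Xi(0)>C(1+q/p)]\le e^{-q}$. By stationarity, the same holds at every point of $\Gamma$. As before, $\Xi(\theta)\le\int\Xi\,d|\mu_\theta|$, so we conclude by Lemma A.1(c) with $R=1$ and $q=p$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

For $A=\sum_ja_j\rho_j$, we have $\gamma f_A=\langle a,\hat y\rangle$ and $\|A\|_F^2=a^TGa$. Applying Lemma A.2 and maximizing over $a$ gives (2).

For orthogonal data, $G=I$. Take $q=5$ and $R=e^{c/\alpha}/\sqrt\alpha$. If $c$ is small enough, (2) gives $\|\hat y\|\le\sqrt m/4$ on this ball, so $1/4\le L\le1$ there. By (1), the flow stays in the ball while $\gamma^2t\le e^{c/\alpha}$. ∎

### B.2 Proof of Theorem 3.2

Freezing some angles at zero leaves a periodic ansatz with fewer parameters. The case $\beta>1$ therefore follows from the case $\beta=1$, and we assume $\beta\le1$. Put

$$\Sigma=\tfrac12p\log p,\qquad E_*=\sqrt{2m\Sigma/d},\qquad A=\sum_jy_j\rho_j,\qquad Y=\operatorname{diag}(y).$$

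The hypotheses give $p\to\infty$, $m\ll\Sigma\ll md$ and $\gamma E_*/m\to\sqrt\beta$. We show that, with probability tending to one,

$$\sup_\theta\|\hat y\|^2\le(\beta+o(1))m,\qquad\max_\theta f_A\ge(1-o(1))E_*.\tag{5}$$

The first bound gives $\sqrt{2L}\ge1-\sqrt\beta-o(1)$ everywhere. At a maximizer of $f_A$, the two bounds give

$$2L=1-\frac{2\gamma f_A}{m}+\frac{\|\hat y\|^2}{m}\le(1-\sqrt\beta)^2+o(1).$$

So (5) implies the theorem.

**The first bound.** Let $k_0=\lceil\sqrt{p\log p}\,\rceil$, and consider the grid of spacing $\pi/(2k_0)$ in $(\mathbb R/\pi\mathbb Z)^p$. It has $e^{(1+o(1))\Sigma}$ points and is closed under shifts of a coordinate by $\pi/2$. By (3), $\hat y(\theta)$ is a combination of grid values with total weight $1+o(1)$.

At each grid point, $\|\operatorname{diag}X\|$ has mean at most $\sqrt{mZ}$. By (F5) and a union bound, its maximum over the grid is at most $(1+o(1))\sqrt{2\Sigma/d}$. Multiplying by $\gamma$ proves the first bound.

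**Many weakly correlated parameters.** Fix a small $\varepsilon>0$. The subset of the torus on which $\sum_l\sin^2\theta_l<\log(1/\varepsilon)$ has volume at most $(C\log(1/\varepsilon)/p)^{p/2}$. A greedy choice thus gives a deterministic set $\mathcal C$, with $e^{(1-o(1))\Sigma}\le|\mathcal C|\le e^\Sigma$, whose distinct points satisfy

$$\sum_l\sin^2(\theta_l-\theta'_l)\ge\log(1/\varepsilon).$$

Write $A_\theta=T_p\cdots T_1A$. We claim that, with probability tending to one,

$$\operatorname{tr}(A_\theta A_{\theta'})\le3\varepsilon m\quad\text{for all distinct }\theta,\theta'\in\mathcal C.\tag{6}$$

For a single pair, stationarity lets us take $\theta'=0$. Let $k$ be the first index with $\sum_{l\le k}\sin^2\theta_l\ge\log(1/\varepsilon)$, and condition on $H_{k+1},\dots,H_p$.

By (F2), $\mathbb ET_l$ multiplies traceless matrices by $\cos^2\theta_l-\sin^2\theta_l/(d^2-1)$. This factor has absolute value at most $e^{-\sin^2\theta_l}$. The conditional mean of $\operatorname{tr}(AA_\theta)$ is therefore at most $\varepsilon m+m^2/d\le2\varepsilon m$.

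Since $e^{-i\theta_lH_l}=\cos\theta_l\,I-i\sin\theta_l\,H_l$, the Lipschitz constant of $\operatorname{tr}(AA_\theta)$ in $(Q_0,\dots,Q_{k-1})$ is at most

$$4\Big(m\sum_{l\le k}\sin^2\theta_l\Big)^{1/2}\le4\sqrt{m\big(1+\log(1/\varepsilon)\big)}.$$

By (F1), one pair violates (6) with probability at most $2e^{-c_\varepsilon md}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. As $\Sigma\ll md$, a union bound proves the claim. We now condition on generators satisfying (6), so that only $M$ is random.

**One-point probability.** For fixed $\theta$, $f_A(\theta)$ has the law of $\operatorname{tr}(YX)$, with $X$ as in (F5) for $k=m$. Let $x=E_*/m$, which tends to $0$, and let

$$\mathcal E=\{X:\ \|X\|_{\rm op}\le\varepsilon,\ |\operatorname{tr}(YX)|\le\varepsilon E_*\}.$$

This set is symmetric. By (F1) and a net, its probability tends to one. On $\|X\|_{\rm op}\le2\varepsilon$, the Hessian of $\Psi$ is at most $(1+C\varepsilon)d$. For $X\in\mathcal E$, it follows that

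$$\tfrac12\big(\Psi(X+xY)+\Psi(X-xY)\big)\le\Psi(X)+(1+C\varepsilon)\frac{dx^2m}{2}=\Psi(X)+(1+C\varepsilon)\Sigma.$$

Since $\Psi$ is even, the inequality of arithmetic and geometric means gives

$$\Pr[f_A(\theta)\ge(1-\varepsilon)E_*]\ge\Pr[X\in\mathcal E+xY]\ge\tfrac12e^{-(1+C\varepsilon)\Sigma}.$$

By (F5), the probability on the left is also at most $e^{-(1-C\varepsilon)\Sigma}$.

**Second moment.** Let $n_*$ count the $\theta\in\mathcal C$ with $f_A(\theta)\ge(1-\varepsilon)E_*$. For distinct points, $A_\theta+A_{\theta'}$ has rank at most $2m$ and squared Frobenius norm at most $2m(1+3\varepsilon)$. By (F5), both points are counted with probability at most $e^{-2(1-C\varepsilon)\Sigma}$. Hence

$$\Pr[n_*>0]\ge\frac{(\mathbb En_*)^2}{\mathbb En_*^2}\ge e^{-C\varepsilon\Sigma}.$$

The function $\max_\theta f_A$ is $2\sqrt m$-Lipschitz in $Q_p$. By (F1), the last inequality forces its mean to be at least $(1-C\sqrt\varepsilon)E_*$. Its fluctuations are of order at most $\sqrt{m/d}=o(E_*)$. Letting $\varepsilon\to0$ proves the second bound in (5). ∎

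## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Both forms are symmetric, so it suffices to bound their difference at $A=A'$ with $\|A\|_F=1$. Define

$$A_l=T_{l-1}\cdots T_1A,\qquad M_l=T_{l+1}^{-1}\cdots T_p^{-1}M,\qquad B_l^A(\theta)=i[M_l,A_l].$$

The matrix $B_l^A$ is traceless and Hermitian, has Frobenius norm at most $2$, and does not depend on $\theta_l$. It is trigonometric, because $A_l$ and $M_l$ depend on disjoint sets of variables. The number $g_l=\operatorname{tr}(H_lB_l^A(\theta))$ equals $\partial_lf_A$ at the point obtained from $\theta$ by setting $\theta_l=0$.

**Two rounded points.** Fix $\vartheta,\vartheta'\in\Gamma$, and let $\mathcal I=\{l:\vartheta_l=\vartheta'_l=0\}$. Condition on $M$ and $(H_k)_{k\notin\mathcal I}$. This fixes every $B_l^A(\vartheta)$ and $B_l^{A'}(\vartheta')$. For unit $A,A'$ and $l\in\mathcal I$, put

$$\xi_l=Z^{-1}\operatorname{tr}\big(H_lB_l^A(\vartheta)\big)\operatorname{tr}\big(H_lB_l^{A'}(\vartheta')\big)-\operatorname{tr}\big(B_l^A(\vartheta)B_l^{A'}(\vartheta')\big).$$

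By (F1) and (F2), these variables are independent, centered and of bounded sub-exponential norm. Let $\Xi(\vartheta,\vartheta')$ be the supremum of $|p^{-1}\sum_{l\in\mathcal I}\xi_l|$ over unit $A,A'\in\mathcal A$. By (F3), Lemma A.1(c) applies with

$$\chi(q)=C\Big(\sqrt{\frac{n+q}{p}}+\frac{n+q}{p}\Big).$$

**Returning to $\theta$.** Let $\pi_l$ be the mass at $0$ of the $l$-th factor of $\mu_\theta$. Since $B_l^A$ does not depend on the $l$-th variable,

$$\int1_{\{\vartheta_l=0\}}B_l^A(\vartheta)\,d\mu_\theta(\vartheta)=\pi_lB_l^A(\theta).$$

Integrate $p^{-1}\sum_{l\in\mathcal I}\xi_l$, with $A'=A$, against $\mu_\theta\otimes\mu_\theta$. With probability at least $1-e^{-q}$, for all $\theta$ in the ball and all unit $A\in\mathcal A$,

$$\Big|\frac1p\sum_l\pi_l^2\Big(\frac{g_l^2}{Z}-\|B_l^A(\theta)\|_F^2\Big)\Big|\le C(\sqrt\nu+\nu).\tag{7}$$

As $\pi_l^2\ge1/4$, this implies $\|g\|^2/(pZ)\le C(1+\nu)$.

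**Three corrections.** First, $0\le1-\pi_l^2\le8R$. Removing the weights from (7) therefore costs at most $CR(1+\nu)$.

Second, (4) and Lemma A.2 give, with probability at least $1-e^{-q}$ and uniformly in $\theta$ and $A$,

$$|\partial_lf_A(\theta)-g_l|\le C|\theta_l|\sqrt{(n+q+p)/d}.$$

Thus $\|\nabla f_A-g\|^2/(pZ)\le CR^2(1+\nu)$, and replacing $g$ by $\nabla f_A$ costs at most $CR(1+\nu)$.

Third, $\|[M(\theta),A]\|_F=\|[M_l,T_lA_l]\|_F$ differs from $\|B_l^A(\theta)\|_F$ by at most $4|\theta_l|$. Replacing each $\|B_l^A(\theta)\|_F^2$ by $\kappa_\theta^\infty(A,A)$ costs at most $CR$.

Since $R(1+\nu)\le2\nu$, the theorem follows. ∎

### C.2 Proof of Theorem 4.2

All estimates hold with probability tending to one. Use the time $s=2\gamma^2t$, denote $d/ds$ by a prime, and fix $S>0$. By (F2), $\|X(0)\|_F$ and $\|\hat y(0)\|$ are $o(\sqrt m)$. Hence $L(0)\le1$ and $\|r\|\le\sqrt{2m}$ at all times. By (1), the flow stays within radius $R=\sqrt{S/\alpha}=o(1)$ for $s\le S$.

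Note that $p/m=\alpha d/\gamma^2\to\infty$. Apply Theorem 4.1 with $q=\sqrt p$ to two spaces: the span $\mathcal A_1$ of the $\rho_j$, and the $m^2$-dimensional space $\mathcal A_2$ of Hermitian matrices supported on the span of the $v_j$.

For unit $A,A'\in\mathcal A_1$, the error $|\kappa-\kappa^\infty|$ is $o(1)$. For unit $A\in\mathcal A_1$ and $A'\in\mathcal A_2$, it is at most $o(1)+Cm/\sqrt p$. This is immediate if $m^2\le p$. Otherwise it follows from Cauchy–Schwarz, since $\kappa(A,A)\le C$, $\kappa(A',A')\le Cm^2/p$ and $|\kappa^\infty|\le4$. Moreover,

$$\frac m{\sqrt p}=\gamma\sqrt{\frac m{\alpha d}}=o(\gamma).$$

Along the flow, $df_{B}/ds=\kappa_\theta(B,\sum_jr_j\rho_j)/(2\gamma)$ for every fixed Hermitian $B$. With $\Lambda=\operatorname{diag}(r)$, the two error bounds give

$$r'=-\operatorname{diag}(\Lambda-X\Lambda X)+o(\sqrt m),\qquad X'=\gamma^{-1}(\Lambda-X\Lambda X)+o(\sqrt m).$$

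The errors are in Euclidean and Frobenius norm, uniformly for $s\le S$. Without the errors, these equations are solved by $\bar r=(1-u)y$ and $\bar X=(u/\gamma)\operatorname{diag}(y)$.

Put $\bar\Lambda=\operatorname{diag}(\bar r)$. The matrices $X$, $\bar X$ and $\bar\Lambda$ have operator norm at most $1$, and

$$X\Lambda X-\bar X\bar\Lambda\bar X=X(\Lambda-\bar\Lambda)X+(X-\bar X)\bar\Lambda X+\bar X\bar\Lambda(X-\bar X).$$

Therefore $e(s)=\|r-\bar r\|+\|X-\bar X\|_F$ satisfies $e(s)\le o(\sqrt m)+C\int_0^se$. Grönwall's inequality gives $e=o(\sqrt m)$ on $[0,S]$, which proves the claim on this interval.

Finally, $u'\ge(1-u)^2$, so $1-u\le1/(1+s)$. Both loss curves are nonincreasing, so after time $S$ both lie between $0$ and $\frac12(1+S)^{-2}+o(1)$. Let $S\to\infty$. ∎

### C.3 Proof of Theorem 4.3

The constant in the hypotheses is chosen last, larger than all constants below. Note that $p\ge\alpha m$. Put

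$$s=2\gamma^2t,\qquad\sigma=\gamma\sqrt{2pZ}\ge\sqrt{2\alpha m},\qquad\phi=\sigma\theta.$$

Write $F(\phi)=\hat y$, and let $J$ be its Jacobian. The flow becomes $\phi'=J^Tr$.

**Uniform estimates.** Fix a small absolute constant $R_0$. With probability at least $0.995$, the following hold on the ball $\|\phi\|\le R_0\sigma$.

1. We have $\|JJ^T-(I-P)\|_{\rm op}\le1/4$, where $P_{ij}=|X_{ij}|^2$. This is Theorem 4.1 for the span of the $\rho_j$, with $q=10$.
2. Each column $Xe_j$ is $(C/\gamma)$-Lipschitz in $\phi$. This is Theorem 4.1 with $q=p$, applied for each $j$ to the matrices $v_jw^\dagger+wv_j^\dagger$ with $w\in\operatorname{span}\{v_i\}$.
3. For all $a\in\mathbb R^m$, we have $\|\nabla^2\langle a,F\rangle\|_{\rm op}\le\psi(a):=C(\|a\|/\sigma+\|a\|_\infty/\gamma)$. This is Lemma A.3.
4. We have $\|r(0)\|\le C_0\sqrt m$ for an absolute $C_0\ge2$. This follows from (F2) and Markov's inequality.

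The row sums of $P$ give $\|P\|_{\rm op}\le\max_j\|Xe_j\|^2\le1$. Hence $\|J\|_{\rm op}\le2$ on the ball, and $JJ^T\succeq I/2$ wherever all columns of $X$ have norm at most $1/2$.

**Leave-one-out flows.** Let $\phi^j$ solve $(\phi^j)'=J(\phi^j)^Tr^j$ from $0$, where $r^j$ is $y-F(\phi^j)$ with its $j$-th entry set to zero. Let $b_j=y_j-F_j(\phi^j)$ be the omitted entry. Put

$$S=2\log(C_0\sqrt m),\qquad B=C\Big(1+\gamma\sqrt{\frac{\log d}{d}}\Big).$$

We claim that, outside a further event of probability $0.005$,

$$\|X(\phi^j(s))e_j\|\le\tfrac14\quad\text{and}\quad|b_j(s)|\le B\qquad\text{for all }j\text{ and all }s\le S.\tag{8}$$

By the invariance of $U_0$, we may take the frame $(v_i)$ to be Haar-random and independent of the circuit. Condition on the circuit and on $(v_i)_{i\ne j}$. This fixes the path $\phi^j$, while $v_j$ is uniform on the unit sphere of a subspace of dimension $d-m+1$.

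At $\phi^j(s)$, the quantities $X_{jj}$ and $(\sum_{i\ne j}|X_{ij}|^2)^{1/2}$ are $2$-Lipschitz in $v_j$. The second has conditional mean at most $\sqrt{m/(d-m)}$. Since the measurement is traceless, the first has conditional mean $-\sum_{i\ne j}X_{ii}/(d-m+1)$. Under estimate 4 this is at most $C/\gamma$ in absolute value, because $\|r^j(s)\|\le\|r(0)\|$.

Take a grid of spacing $d^{-3}$ in $[0,S]$. By (F1) and a union bound, with probability at least $1-1/d$ both quantities are within $C\sqrt{\log d/d}$ of their conditional means, for all $j$ and all grid times. Between grid times the measurement moves by at most $4/d$ in operator norm. Indeed, $|r_i^j|\le2\gamma$ and $\|\partial_lM(\theta)\|_{\rm op}\le2$ bound its speed by $4md$. This proves (8).

**Bootstrap.** As long as

$$\|\phi\|\le R_0\sigma/2\qquad\text{and}\qquad\max_j\|X(\phi)e_j\|\le1/2,\tag{9}$$

we have $\|r(s)\|\le\|r(0)\|e^{-s/2}$, which is the asserted rate. The length of the path is then at most $4C_0\sqrt m\le R_0\sigma/4$. It remains to show that the second condition in (9) also holds with room to spare. Continuity then extends (9) to all times.

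Suppose first that $\gamma\ge C_1\sqrt m$ for a large absolute $C_1$. By estimate 2 and (8) at $s=0$, every column has norm at most $1/4+4CC_0/C_1\le1/3$, and we are done.

Suppose now that $\gamma<C_1\sqrt m$, and put $D=2B\sqrt S$. The hypotheses make

$$\frac{SD}{\gamma}\le CS^{3/2}\Big(\frac1\gamma+\sqrt{\frac{\log d}{d}}\Big)$$

as small as we wish. In particular, $D\le\gamma\le R_0\sigma/2$. For $s\le S$, add to (9) the condition

$$\max_j\|\phi-\phi^j\|\le D.\tag{10}$$

Under (9) and (10), the segment from $\phi$ to $\phi^j$ lies in the ball. Let $\Delta=\phi-\phi^j$ and $\delta=F(\phi)-F(\phi^j)$. Then $\|\delta\|\le2D$ and $r-r^j=-\delta+b_je_j$. Taylor expansion at the two ends of the segment gives

$$\begin{aligned}
\tfrac12(\|\Delta\|^2)'&=\langle r,J(\phi)\Delta\rangle-\langle r^j,J(\phi^j)\Delta\rangle\\
&\le\langle r-r^j,\delta\rangle+\tfrac12\big(\psi(r)+\psi(r^j)\big)\|\Delta\|^2.
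\end{aligned}$$

The first term equals $-\|\delta\|^2+b_j\delta_j$, which is at most $B^2/4$. Since $r_j=b_j-\delta_j$ for each $j$, we also have

$$\|r\|_\infty\le B+2D,\qquad\|r^j\|_\infty\le B+4D,\qquad\|r^j\|\le\|r\|+2D.$$

Consequently, for $s\le S$,

$$\int_0^s\big(\psi(r)+\psi(r^j)\big)\le C\Big(\frac{\sqrt m}{\sigma}+\frac{SD}{\gamma}\Big)\le\log2.$$

Grönwall's inequality gives $\|\Delta\|^2\le B^2S=D^2/4$, which improves (10). By (8) and estimate 2, $\|X(\phi)e_j\|\le1/4+CD/\gamma\le1/3$. Thus (9) and (10) persist until time $S$.

At that time $\|r(S)\|\le1$. As long as (9) holds, the remaining path has length at most $4$, so every column has norm at most $1/3+4C/\gamma<1/2$. Hence (9) holds forever, and $L\le L(0)e^{-s}=L(0)e^{-2\gamma^2t}$. ∎
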